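# How Far the Choice of Bins Can Move a Matched Estimate: Sharp Rates for Mutual Information Based Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far a researcher can move a matched estimate by shifting bin boundaries. The setting has a fixed number of continuous covariates with smooth positive densities and overlap, Gaussian response noise, $N$ treated units, and a control pool proportional to $N$. Each covariate has $B\approx N^\beta$ bins, $0<\beta<1$, and each cut point may move by a small fixed fraction of a bin width. Consider any rule that selects $N$ controls from the binned data alone and makes the marginal mutual information between treatment and covariates sufficiently small. For $\beta\ge1/3$, its estimates span a range of order at least $(B/N)^{3/4}$. For $\beta<1/3$, they span at least an explicit multiple of the standard error. This multiple is positive, for example, when the covariates are independent in the pool and some marginal distribution differs between the groups. For additive Lipschitz responses and $1/4<\beta<1/2$, a linear programming rule has a range of order at most $N^{-1/2}+(B/N)^{3/4}$. Under the same conditions, allowing fractional controls makes the range negligible relative to the standard error.

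**Keywords:** Observational Causal Inference, Matching, Mutual Information, Binning, Researcher Discretion

## 1. Introduction

A principal argument for matching is that it limits the researcher's influence on the answer (Ho et al., 2007; King and Nielsen, 2019). Sun and Nikolaev (2016) make this argument for mutual information based matching (MIM), which selects the control group that minimizes the mutual information (MI) between the treatment and the binned covariates. MIM has no propensity model to tinker with, but it does have bins. Its authors leave their choice open, and suggest that relaxing the integrality constraints might remove the dependence on them.

One might expect this dependence to disappear by itself as the bins become fine, or at least to yield to careful tie-breaking. This paper shows that both expectations are false in general, and confirms the suggested remedy. The results assume smooth covariate densities, overlap and Gaussian noise.

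First, a lower bound is proved for every well-balancing rule that selects a subset from the binned data, regardless of its running time or its knowledge of the population (Theorem 1). With $N^\beta$ bins per covariate and $\beta<1/3$, small shifts of the cut points move the estimate by an explicit number of standard errors that does not decrease with $\beta$. For $\beta>1/3$, that number diverges.

Second, for additive Lipschitz responses and $1/4<\beta<1/2$, a polynomial-time rule attains the order of the lower bound whenever that bound is nonzero. For one covariate and $\beta<1/3$, it is optimal including the constant (Theorem 6).

Third, for the same responses and $1/4<\beta<1/2$, a fractional solution has one and the same normal limit however the cut points are chosen, even after the outcomes have been seen (Theorem 7). The dependence on bins is therefore a price of integrality.

Section 2 reviews earlier work. Section 3 defines the problem and states the lower bound. Section 4 analyzes the two algorithms. Section 5 proves a similar separation for the choice among irrelevant binary covariates. Sections 6 and 7 discuss limitations and conclude.

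## 2. Researcher Discretion in Matched Studies

Bins are an input to coarsened exact matching (Iacus et al., 2012), to balance optimization subset selection (Nikolaev et al., 2013) and to MIM. Large-sample analyses of matching typically concern one procedure fixed in advance; recent examples are Guo and Rothenhäusler (2023) and Jin (2026).

The closest work studies the spread of answers across acceptable analyses. Coker et al. (2021) call this spread a hacking interval. Morucci and Rudin (2020) compute it over matches of comparable quality in a given data set. The range studied below is the length of such an interval. The question added here is how short the designer of a matching method can make it.

Searching over cut points is known to distort tests of association (Miller and Siegmund, 1982), and Berk et al. (2013) express the cost of a search over regressions as a Gaussian maximum. Those results analyze a given statistic, whereas Theorem 1 optimizes over all selection rules.

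Several ingredients are borrowed. Algorithm 1 coordinates its selections through permanent random numbers, a device from survey sampling (Brewer et al., 1972). Algorithm 2 is a bounded-weight version of entropy balancing (Hainmueller, 2012). The exponent $3/4$ arises through a mechanism familiar from sample quantiles (Kiefer, 1967).

## 3. Problem Definition

This section explains the effect informally, and then states the model and the lower bound.

### 3.1 Motivating the Role of Integrality

Take one covariate, and move one cut point by a fixed fraction of a bin. About $N/B$ controls change bins. Under confounding, the selection rates of adjacent bins differ by about $1/B$.

A fractional solution responds by changing $N/B$ weights by $1/B$ each, which perturbs the weighted sum of responses by noise of size $\sqrt N/B^{3/2}$. A subset must instead exchange about $N/B^2$ whole units, which gives noise of size $\sqrt N/B$. If each of the $B$ cut points is placed favorably, the totals are $\sqrt{N/B}$ and $\sqrt N$. The second is as large as the sampling error, for every $B$.

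Chance imbalance forces about $\sqrt{N/B}$ further exchanges per cut point. These dominate once $B$ exceeds $N^{1/3}$.

### 3.2 Binned Rules and Their Range

The treatment group $\mathcal T$ has $N$ units and the control pool $\mathcal C$ has $\rho N$. The covariate vectors $X^u\in[0,1]^K$ are independent, with density $f_1$ in $\mathcal T$ and $f_0$ in $\mathcal C$. Both densities are positive and twice continuously differentiable on the closed cube. They satisfy the overlap condition $f_1<\rho f_0$, and their marginals are denoted by $f_{1k}$ and $f_{0k}$. The untreated responses are
$$Y_u^0=\mu(X^u)+\sigma\varepsilon_u,$$
where $\sigma>0$ and the $\varepsilon_u$ are independent standard normal variables, independent of the covariates. The target $\tau$ is the average of $Y^1_u-Y^0_u$ over $\mathcal T$.

Fix $\beta\in(0,1)$ and $\theta\in(0,1/4]$, and let $B=\lfloor N^\beta\rfloor$. A *scheme* $c$ consists of cut points $c_{kj}$, for $k\le K$ and $1\le j<B$, such that
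$$c_{kj}-j/B\in N^{-1}\mathbb Z\cap[-\theta/B,\theta/B].$$
There are at most $N^{KB}$ schemes. The intervals between cut points are the *marginal bins*, and their products are the *joint bins*.

A *selection* is a vector $z\in[0,1]^{\mathcal C}$ with sum $N$. For a marginal bin $m$, let $T_m$ be its number of treated units, and let $S_m$ be the sum of $z_u$ over its controls. These counts define the empirical MI $I(t;X_k)$ between the treatment indicator and binned covariate $k$. The MIM-Marginal objective is $\sum_k I(t;X_k)$.

The binary entropy at $(1+x)/2$ falls short of $\log2$ by an amount between $x^2/2$ and $x^2$. Together with the Cauchy–Schwarz inequality, this gives
$$\frac1{8N^2}\Big(\sum_m|S_m-T_m|\Big)^2\le I(t;X_k)\le\frac1N\sum_m\frac{(S_m-T_m)^2}{S_m+T_m},\tag{1}$$
where $m$ runs over the bins of covariate $k$.

A **binned rule** computes a selection $z(c)$ from $c$, the joint bin of every unit, and a random seed. The seed is independent of the data and shared by all schemes. The rule is **integral** if $z(c)$ is the indicator of a control group $\mathcal S(c)$. It is **balancing** if
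$$\max_c\sum_kI(t;X_k)=o_P\big(B^{-2}+B/N\big).\tag{2}$$
Its estimates and its **range** are
$$\hat\tau(c)=\frac1N\sum_{u\in\mathcal T}Y_u^1-\frac1N\sum_{u\in\mathcal C}z_u(c)Y_u^0,\qquad\mathcal R=\max_c\hat\tau(c)-\min_c\hat\tau(c).$$
The benchmark for $\mathcal R$ is $\sigma\sqrt{2/N}$, the standard error of one integral estimate given the covariates.

Let $\delta_k(y)$ be the distance from $(\log f_{1k})'(y)$ to the interval $\Gamma_k(y)=\{\partial_k\log f_0(x):x_k=y\}$, and put
$$\Lambda=4\sqrt{\theta/\pi}\,\sum_{k=1}^K\int_0^1\sqrt{f_{1k}(y)\,\delta_k(y)}\,dy.$$
If $f_0$ is a product density, then $\delta_k=|(\log(f_{1k}/f_{0k}))'|$. In that case $\Lambda>0$ unless all the marginals already agree.

Limits are taken as $N\to\infty$ with the model, $\beta$ and $\theta$ fixed. Positive constants $a$ and $C$ may depend on these and may change between occurrences. "With high probability" means with probability tending to one.

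**Theorem 1** *For any response function $\mu$, every integral, balancing, binned rule satisfies the following.*

*(a) If $\beta<1/3$, then*
$$\sqrt N\,\mathcal R\ge\sigma\sqrt\kappa\,\Lambda-o_P(1),\qquad\kappa=\frac{1-2\theta}{\min\{K,\,1+C_K\theta\}},$$
*where $C_K$ depends only on $K$.*

*(b) If $\beta\ge1/3$, then $\mathcal R\ge a\sigma(B/N)^{3/4}$ with high probability.*

**Proof** See Appendix A. ■

As $\theta\to0$, the factor $\kappa$ tends to one, so the covariates contribute additively to the bound. For a numerical example, take $K=1$, uniform $f_0$, $f_1(x)\propto e^x$ and $\theta=0.1$. Part (a) then gives a range of at least $0.44$ standard errors. For $\beta>1/3$, part (b) implies that, with high probability, some scheme puts the estimate more than any fixed number of standard errors away from $\tau$.

## 4. Solution Approaches

This section assumes that $1/4<\beta<1/2$ and that $\mu(x)=\sum_k\mu_k(x_k)$ with Lipschitz components. Additivity is the usual justification for balancing marginals, and $\beta>1/4$ makes the coarsening bias negligible. All proofs take $\sigma=1$.

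Both algorithms work on the polytope of selections with zero marginal MI,
$$\mathcal Z_c=\{z\in[0,1]^{\mathcal C}:S_m=T_m\text{ for every marginal bin }m\}.$$
If $\mathcal Z_c$ is empty, they return a fixed group.

**Algorithm 1** Priority matching

1. Before any scheme is chosen, draw independent standard logistic priorities $G_u$, $u\in\mathcal C$.
2. Given $c$, find a vertex of $\mathcal Z_c$ that minimizes $\sum_uG_uz_u$.
3. Round its fractional entries, of which there are at most $KB$, by any fixed procedure that preserves their sum.

**Algorithm 2** Relaxed matching

1. Given $c$, return the minimizer of $\sum_u[z_u\log z_u+(1-z_u)\log(1-z_u)]$ over $\mathcal Z_c$.

Three standard facts are used about a centered Gaussian process $V$ on a finite set $\mathcal A$, with $d(i,j)^2=E(V_i-V_j)^2$ (Boucheron et al., 2013; Vershynin, 2018). Write $\operatorname{rng}V=\max V-\min V$.

- **(G1)** If another such process $V'$ satisfies $d^2\le d'^2+\gamma$, then $E\operatorname{rng}V\le E\operatorname{rng}V'+2\sqrt{\gamma\log|\mathcal A|}$. This is the Sudakov–Fernique inequality, applied after adding independent $N(0,\gamma/2)$ variables to $V'$.
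- **(G2)** For deterministic $h$, one has $E\operatorname{rng}(h+V)\ge E\operatorname{rng}V$, by symmetry and convexity. The standard deviation of $\operatorname{rng}(h+V)$ is at most the $d$-diameter, by the Gaussian Poincaré inequality.
- **(G3)** If $\mathcal N(y)$ is the covering number at radius $y$, then $E\max_{d(i,j)\le w}|V_i-V_j|\le C\int_0^w\sqrt{\log\mathcal N(y)}\,dy$. This is Dudley's bound.

### 4.1 Analyses of the Dual Solutions

Let $s(y)=e^y/(1+e^y)$. Norms of functions refer to Lebesgue measure.

**Lemma 2** *There is an additive, twice continuously differentiable function $\lambda^*=\sum_k\lambda_k^*(x_k)$ such that, with $q=s(\lambda^*)$, the function $\rho qf_0$ has the same one-dimensional marginals as $f_1$.*

**Proof** Minimize
$$\Phi(\lambda)=\int[\rho f_0\log(1+e^\lambda)-f_1\lambda]$$
over integrable additive functions. Positivity and overlap give $\Phi(\lambda)\ge a\|\lambda\|_1$. Hence the centered components of a minimizing sequence are bounded in $L^1$.

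Fix $k$, and let $h(x_{-k})$ be the sum of the other centered components. At each $x_k$, the best value $y$ of the remaining component solves
$$F(y,x_k):=\int[\rho f_0\,s(y+h)-f_1]\,dx_{-k}=0.$$
Markov's inequality for $h$ and overlap show that $|y|\le C$ and $\partial_yF\ge a$ at the solution. Since $F$ has bounded continuous derivatives up to order two, the solution is twice continuously differentiable, with a uniformly bounded derivative.

Updating each component once does not increase $\Phi$, and makes the minimizing sequence uniformly bounded and Lipschitz. The Arzelà–Ascoli theorem gives a minimizer. It satisfies $F=0$ for every $k$, which proves both assertions. ■

Let $\mathcal L_c$ be the space of additive functions whose components are constant on the marginal bins of $c$. Centering all components but the first makes them orthogonal. Thus every $g\in\mathcal L_c$ has bin values $g_{kj}$ with
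$$\sum_{k,j}g_{kj}^2\le2B\|g\|_2^2,\qquad\|g\|_\infty\le\sqrt{2KB}\,\|g\|_2.\tag{3}$$
Let $\lambda_c\in\mathcal L_c$ equal, on each joint bin, the value of $\lambda^*$ at its midpoint.

To treat both algorithms at once, define $\psi_u(\lambda)=\mathbf 1\{G_u<\lambda(X^u)\}$ for Algorithm 1, and $\psi_u(\lambda)=s(\lambda(X^u))$ for Algorithm 2. Put
$$H(g)=\sum_{u\in\mathcal C}\psi_u(\lambda^*)g(X^u)-\sum_{u\in\mathcal T}g(X^u).$$
Let $\omega_{kj}$ be the supremum of $|H(\mathbf 1\{x_k\in J\})|$ over intervals $J\subset[(j-2)/B,(j+1)/B]$. Let $n(\lambda,\lambda')$ count the controls whose priority lies weakly between $\lambda(X^u)$ and $\lambda'(X^u)$. Its expectation is
$$\Delta(\lambda,\lambda')=\rho N\int|s(\lambda)-s(\lambda')|f_0.$$

**Lemma 3** *One has $\sum_{k,j}\omega_{kj}^2=O_P(N)$. With high probability, every marginal bin of every scheme contains between $aN/B$ and $CN/B$ units of each of $\mathcal T$ and $\mathcal C$. Also, with high probability,*
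$$|n(\lambda,\lambda')-\Delta(\lambda,\lambda')|\le C\sqrt{\Delta(\lambda,\lambda')B\log N}+CB\log N\tag{4}$$
*for all $\lambda,\lambda'\in\{\lambda^*\}\cup\bigcup_c\mathcal L_c$ with supremum norms at most $\|\lambda^*\|_\infty+1$.*

**Proof** By Lemma 2, $H$ has mean zero on functions of one covariate. Symmetrization, followed by Doob's inequality along the ordered covariate values, gives $E\omega_{kj}^2\le CN/B$.

The $j$th bin contains a fixed interval of length $1/(2B)$ and lies in a fixed interval of length $3/B$. The bin counts therefore follow from Chernoff's bound.

There are $N^{O(B)}$ pairs drawn from $\lambda^*$ and the step functions with bounded bin values in $N^{-2}\mathbb Z$. Bernstein's inequality and a union bound give (4) for these pairs. Any other step function in the statement lies strictly between two such functions $\lambda^-$ and $\lambda^+$ that differ by $O(N^{-2})$. Replacing it by $\lambda^-$ changes $n$ by at most $n(\lambda^-,\lambda^+)\le CB\log N$, and changes $\Delta$ by $O(1/N)$. ■

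The dual problem of either algorithm minimizes, over $\mathcal L_c$, the convex function
$$\Phi_c(\lambda)=\sum_{u\in\mathcal C}\Psi_u(\lambda(X^u))-\sum_{u\in\mathcal T}\lambda(X^u),$$
where $\Psi_u(y)=(y-G_u)_+$ or $\Psi_u(y)=\log(1+e^y)$, respectively.

If a minimizer $\hat\lambda_c$ exists, its subgradient condition supplies a point of $\mathcal Z_c$. The primal optimality conditions then show that Algorithm 2 returns $z_u=s(\hat\lambda_c(X^u))$, and that Algorithm 1 returns a group with
$$\{u:G_u<\hat\lambda_c(X^u)\}\subset\mathcal S(c)\subset\{u:G_u\le\hat\lambda_c(X^u)\}.\tag{5}$$

**Lemma 4** *For either algorithm, with high probability $\hat\lambda_c$ exists for all $c$. Moreover, $\max_c\|\hat\lambda_c-\lambda_c\|_2=O_P(r)$, where $r=\sqrt{B/N}$.*

**Proof** Fix a large constant $L$. Take $g\in\mathcal L_c$ with $\|g\|_2=Lr$, and put $\lambda=\lambda_c+g$. By (3) and $\beta<1/2$, both $\|g\|_\infty$ and $\|\lambda-\lambda^*\|_\infty$ are at most some $\eta_N=O(N^{-a})$.

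A subgradient of $\Phi_c$ at $\lambda$, applied to $g$, equals $H(g)+U$, where
$$U=\sum_{u\in\mathcal C}[\psi_u(\lambda)-\psi_u(\lambda^*)]g(X^u).$$
By convexity, it suffices to show that $H(g)+U>0$ for all such $c$ and $g$. Inequality (3) and Lemma 3 give $|H(g)|\le LB\cdot O_P(1)$ uniformly, with the last factor independent of $L$.

The average of $(s(\lambda_c)-q)f_0$ over any joint bin is $O(B^{-2})$, and $g$ is constant there. Hence
$$EU=\rho N\int[s(\lambda)-s(\lambda_c)]gf_0+O(NB^{-2}Lr)\ge aL^2B-o(B).$$
The summands of $U$ are bounded by $\eta_N$, and their total variance is at most $C\eta_NL^2B$. Bernstein's inequality gives
$$P(U<EU-B)\le\exp\{-aB/(L^2\eta_N)\}.$$
This bound survives a union over the $N^{O(B)}$ choices of $c$ and of $\lambda$ rounded to $N^{-2}\mathbb Z$. Rounding changes $U$ by $O(\eta_NB\log N+N^{-1})=o(B)$, by (4) or by the Lipschitz continuity of $s$.

Thus $H(g)+U\ge B[aL^2-2-L\,O_P(1)]$ uniformly. For large $L$, this is positive with probability arbitrarily close to one. ■

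For Algorithm 1, relations (4) and (5) now give, uniformly in $c$,
$$\|z(c)-\psi(\lambda_c)\|_1=O_P(\sqrt{NB}),\qquad\|z(c)-\psi(\lambda^*)\|_1=O_P(N/B+\sqrt{NB}).\tag{6}$$
For Algorithm 2, inequality (3) and the bin counts in Lemma 3 give
$$\max_c\|z(c)-\psi(\lambda^*)\|_2^2=O_P(N/B^2+B).\tag{7}$$
By the Cauchy–Schwarz inequality, the second bound in (6) holds for Algorithm 2 as well.

**Lemma 5** *For either algorithm,*
$$\max_c\Big|\sum_{u\in\mathcal C}z_u(c)\mu(X^u)-\sum_{u\in\mathcal T}\mu(X^u)\Big|=o_P(\sqrt N).$$

**Proof** Let $\mu_c\in\mathcal L_c$ be the midpoint version of $\mu$, so that $\|\mu-\mu_c\|_\infty\le C/B$. The imbalance of $\mu_c$ is zero before rounding and $O(B)$ after it. The remaining imbalance is
$$\sum_{u\in\mathcal C}[z_u(c)-\psi_u(\lambda^*)](\mu-\mu_c)(X^u)+H(\mu-\mu_c).$$
The sum is $O_P(N/B^2+\sqrt{N/B})$ by (6). Integration by parts within each marginal bin bounds the last term by $(C/B)\sum_{k,j}\omega_{kj}=O_P(\sqrt{N/B})$. All these bounds are $o(\sqrt N)$, because $1/4<\beta<1/2$. ■

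### 4.2 Optimality of Priority Matching

**Theorem 6** *Let $\mu$ be additive and Lipschitz, and let $1/4<\beta<1/2$. Algorithm 1 is an integral, balancing, binned rule, and its range $\mathcal R$ satisfies the following.*

*(a) $\mathcal R=O_P\big(N^{-1/2}+(B/N)^{3/4}\big)$.*

*(b) If $\beta<1/3$ and $f_0$ is a product density, then $\sqrt N\,\mathcal R\le\sigma\sqrt{2+3\theta}\,\Lambda+o_P(1)$.*

*(c) If $\beta<1/3$ and $K=1$, then every integral, balancing, binned rule has range at least $\mathcal R-o_P(N^{-1/2})$.*

**Proof** Rounding leaves $\sum_m|S_m-T_m|\le KB$ for each covariate. By (1) and Lemma 3, the MI is uniformly $O_P(B^3/N^2)=o_P(B/N)$, so (2) holds. By Lemma 5, it remains to study $\sum_{u\in\mathcal S(c)}\varepsilon_u$. Given the covariates and priorities, this is a Gaussian process with squared distance $|\mathcal S(c)\triangle\mathcal S(c')|$.

*The case $\beta\ge1/3$.* Here $1/B\le Cr$. Work on an event of probability close to one on which Lemma 4 holds with a fixed constant. By (3), the bin values $\alpha_{kj}$ of $\hat\lambda_c$ can be chosen so that
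$$\sum_{k,j}|\alpha_{kj}-\lambda^*_k(j/B)|\le CBr.$$
Consequently, $\sum_{k,j}|\alpha_{k,j+1}-\alpha_{kj}|\le CBr$ as well.

For $0<\eta\le1$, describe a scheme by recording each $\alpha_{kj}-\lambda_k^*(j/B)$ to precision $\eta r$ and each cut point to precision $\eta/B$. Counting lattice points in an $\ell_1$ ball shows that there are at most $(C/\eta)^{2KB}$ descriptions. Two schemes with the same description satisfy
$$\|\hat\lambda_c-\hat\lambda_{c'}\|_1\le K\eta r+\frac\eta B\sum_{k,j}|\alpha_{k,j+1}-\alpha_{kj}|\le C\eta r.$$
By (4) and (5), their groups differ in at most $C(\eta\sqrt{NB}+B\log N)$ units.

The squared diameter is at most $C\sqrt{NB}$ by (6). Apply (G3), using the trivial covering number $N^{KB}$ at radii below $C\sqrt{B\log N}$. The expected range is at most
$$C(NB)^{1/4}\sqrt B+CB\log N=O(N^{1/4}B^{3/4}).$$
This proves (a) in the present case.

*The case $\beta<1/3$.* Let $V$ be a centered Gaussian process with squared distance $\Delta(\lambda_c,\lambda_{c'})$. It is obtained by integrating white noise over the region under the graph of $\rho Ns(\lambda_c)f_0$. By (4) and (6), uniformly in $c$ and $c'$,
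$$|\mathcal S(c)\triangle\mathcal S(c')|=\Delta(\lambda_c,\lambda_{c'})+O_P(\sqrt{NB}).$$
Moreover, $\sqrt{NB}\cdot B\log N=o(N)$, and the squared diameter is $O_P(N/B)$. Applying (G1) in both directions, and then (G2), yields
$$N\mathcal R=E\operatorname{rng}V+o_P(\sqrt N).\tag{8}$$

Write $\ell_{kj}=|c_{kj}-c'_{kj}|$ and $\nu_k(x_k)=\rho\int|\partial_kq|f_0\,dx_{-k}$. Between $c$ and $c'$, the midpoint of bin $j$ of covariate $k$ moves by at most $(\ell_{k,j-1}+\ell_{kj})/2$, and this bin has width at most $(1+2\theta)/B$. In addition, an interval of length $\ell_{kj}$ passes to an adjacent bin, whose midpoint is at most $(1+\theta)/B$ away. Therefore
$$\Delta(\lambda_c,\lambda_{c'})\le(2+3\theta)\frac NB\sum_{k,j}\big[\nu_k(j/B)+C/B\big]\ell_{kj}.\tag{9}$$

The right side is the squared distance of a sum of independent Brownian motions, one for each cut point. The range of this sum is the sum of their ranges. A standard Brownian motion on an interval of length $2\theta/B$ has expected range $4\sqrt{\theta/(\pi B)}$. Hence (G1) gives
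$$\frac{E\operatorname{rng}V}{\sqrt N}\le\sqrt{2+3\theta}\cdot4\sqrt{\theta/\pi}\,\sum_k\int_0^1\sqrt{\nu_k}+o(1),$$
which completes the proof of (a).

The sign of $\partial_kq=s'(\lambda^*)(\lambda_k^*)'$ does not depend on $x_{-k}$. When $f_0$ is a product density, differentiating the marginal identity of Lemma 2 therefore gives $\nu_k=f_{0k}|(f_{1k}/f_{0k})'|=f_{1k}\delta_k$. This proves (b). Part (c) is proved in Appendix B. ■

Since Algorithm 1 satisfies (2), so does every exact minimizer of the MIM-Marginal objective when $1/4<\beta<1/2$. Theorem 1 thus covers every way of breaking ties among these minimizers from the binned data.

### 4.3 Relaxing the Integrality Constraints

**Theorem 7** *Let $\mu$ be additive and Lipschitz, and let $1/4<\beta<1/2$. With high probability, Algorithm 2 attains zero marginal MI for every scheme. Its range is $o_P(N^{-1/2})$. For any scheme $\hat c$, chosen in any way from the covariates and outcomes,*
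$$\sqrt N\,(\hat\tau(\hat c)-\tau)\ \Longrightarrow\ N\Big(0,\ \sigma^2\Big[1+\rho\int q^2f_0\Big]\Big).$$

**Proof** Feasibility follows from Lemma 4. By (7) and the Gaussian union bound over at most $N^{KB}$ schemes,
$$\max_c\Big|\sum_{u\in\mathcal C}[z_u(c)-q(X^u)]\varepsilon_u\Big|=O_P\Big(\sqrt{(N/B+B^2)\log N}\Big)=o_P(\sqrt N).$$
Together with Lemma 5, this gives, uniformly in $c$,
$$N(\hat\tau(c)-\tau)=\sum_{u\in\mathcal T}\varepsilon_u-\sum_{u\in\mathcal C}q(X^u)\varepsilon_u+o_P(\sqrt N).$$
The leading term does not depend on $c$. Given the covariates, it is normal with variance $N+\sum_{\mathcal C}q(X^u)^2$. The law of large numbers completes the proof. ■

## 5. Analysis of the Choice of Covariates

A rule with access to the raw covariate values escapes Theorem 1. No such escape exists when the researcher decides which covariates the rule receives.

Keep the group sizes and the noise as above, and let $\mu$ be constant. Replace the covariates by $D=\lfloor N^\beta\rfloor$ independent fair signs $Z_1,\dots,Z_D$, with the same distribution in both groups. A specification is now a set $A\subset\{1,\dots,D\}$. The rule sees only $A$, the covariates in $A$, and its seed. The range is taken over all $A$.

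**Theorem 8** *In this model, let $0<\beta<1/2$. Every integral rule with $\max_A\sum_{k\in A}I(t;Z_k)=o_P(D/N)$ satisfies*
$$\mathcal R\ge a\sigma(D/N)^{3/4}(\log N)^{-1/4}$$
*with high probability. There is a fractional rule with $\mathcal R=O_P(D/N)$ that, with high probability, attains zero marginal MI for every $A$.*

**Proof** For any sufficiently small $a_0>0$, the Gilbert–Varshamov bound supplies $\lceil e^{a_0D}\rceil$ specifications whose pairwise symmetric differences have size at least $D/4$. Order a pair so that $|A'\setminus A|\ge D/8$.

Given $\mathcal S(A)$, its imbalances $\sum_{\mathcal S(A)}Z_k-\sum_{\mathcal T}Z_k$, for $k\in A'\setminus A$, are independent sums of $2N$ signs. Their squares total at least $aND$, except with probability $e^{-aD}$. For small $a_0$, this holds for all pairs with high probability. By (1), the corresponding total for $\mathcal S(A')$ is $o_P(ND)$. Hence $v=z(A)-z(A')$ satisfies $\|Z^\top v\|_2^2\ge aND$, where $Z$ is the covariate matrix of the pool.

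Apply Hoeffding's inequality to a $1/2$-net of the unit sphere, of size at most $5^D$, and to the at most $(2\rho N)^h$ vectors in $\{0,\pm1\}^{\mathcal C}$ with $h$ nonzero entries. With high probability, for every $h$, all those vectors satisfy
$$\|Z^\top v\|_2^2\le Ch(D+h\log N).$$
Any two of the groups therefore differ in at least $a\sqrt{ND/\log N}$ units. Corollary 10 in Appendix A gives the lower bound.

For the fractional rule, start from $z_u=1/\rho$. Add the correction of least Euclidean norm that has sum zero and balances the covariates in $A$. Let $\tilde Z$ be $Z$ with a column of ones appended. Then $\tilde Z^\top\tilde Z/(\rho N)$ differs from the identity by $O_P(D/\sqrt N)=o_P(1)$ in Frobenius norm. The initial imbalance vector has norm $O_P(\sqrt{ND})$.

Uniformly in $A$, the correction thus has norm $O_P(\sqrt D)$ and entries $O_P(D/\sqrt N)$. Since $\rho>1$, the weights stay in $[0,1]$ with high probability. A Gaussian union bound over the $2^D$ specifications gives $N\mathcal R=O_P(D)$. ■

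For $1/3<\beta<1/2$, the range measured in standard errors diverges for every such integral rule, and vanishes for the fractional one.

## 6. Limitations and Future Research Directions

Theorem 1 concerns rules that see only the binned data and retain the whole treatment group. It does not cover rules that break ties by raw covariate distances. It assumes Gaussian noise and a fixed number of covariates.

Strong dependence among the covariates can make $\Lambda$ vanish. In that case, the optimal order for $\beta<1/3$ is not determined here. For independent pool covariates and $K\ge2$, the upper and lower constants differ by a factor that tends to $\sqrt2$ as $\theta\to0$.

The upper bounds of Section 4 require an additive response, and Algorithm 1 requires that its seed be fixed in advance. All results are asymptotic, and no computational study is reported.

## 7. Conclusion

Optimizing balance on binned covariates does not in general make the bins irrelevant. In the model studied here, with an additive Lipschitz response, $1/4<\beta<1/2$ and $\Lambda>0$, the smallest range attainable by an integral, balancing, binned rule has order $N^{-1/2}+(B/N)^{3/4}$. This is never negligible relative to the standard error. Fractional controls achieve at least the same balance, and their inference remains valid however the cut points are chosen within the permitted windows.

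## Appendix A. Proof of Theorem 1

The proof shows that different schemes force different control groups. The following lemma converts those differences into a range of estimates.

**Lemma 9** *For each $N$, let $\mathcal A$ be a finite set indexing deterministic vectors $v_i$, deterministic numbers $h_i$, and a centered Gaussian process $V$ with distance $d$. Suppose that $d(i,j)^2\le\|v_i-v_j\|_2^2+\gamma$ for all $i,j$. Suppose also that, for some scale $w$,*
$$\max d=o(w),\qquad\gamma\log|\mathcal A|=o(w^2),\qquad E\operatorname{rng}V=O(w).$$
*Then, for a standard normal vector $\varepsilon$,*
$$\operatorname{rng}_i\big(h_i+\langle v_i,\varepsilon\rangle\big)\ge E\operatorname{rng}V-o_P(w),$$
*uniformly over such $v$ and $h$.*

**Proof** Rescale so that $w=1$. Write $R=E\operatorname{rng}V$, and let $W$ be the range on the left. Fix $\eta>0$, and let $p$ be the size of a maximal $\eta$-separated subset of $\{v_i\}$. There are three cases.

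If the diameter of $\{v_i\}$ exceeds $1/\eta$, then one increment has variance above $\eta^{-2}$. Hence $P(W<R)\le R\eta$.

Suppose the diameter is at most $1/\eta$ and $p$ exceeds a sufficiently large constant $p_0(\eta)$. Comparison with independent variables through (G1) and (G2) gives $EW\ge a\eta\sqrt{\log p}\ge R+\eta^{-2}$. Chebyshev's inequality then gives $P(W<R)\le\eta^2$.

Otherwise, split $\mathcal A$ into at most $p_0$ classes of $v$-diameter at most $2\eta$. Fix an index $i_0$. The maximum of $V_i-V_{i_0}$ over any class has standard deviation at most $\max d=o(1)$. An expected range is twice an expected maximum, so $V$ has expected range $R-o(1)$ on some class. On that class, the range of $h_i+\langle v_i,\varepsilon\rangle$ has mean at least $R-o(1)$ and standard deviation at most $2\eta$, by (G1) and (G2). Thus
$$P\big(W<R-o(1)-\sqrt\eta\big)\le4\eta.$$

Letting $\eta\to0$ proves the lemma. ■

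**Corollary 10** *Suppose that $p\to\infty$ control groups are chosen independently of the noise and, with high probability, differ pairwise in at least $h$ units. Then their estimates span at least $a\sigma\sqrt{h\log p}/N$ with high probability.*

**Proof** Condition on the covariates and the groups, and apply Lemma 9 with independent $V_i\sim N(0,h/2)$. ■

### A.1 Proof of Part (a)

Fix $L$, and restrict each cut point to $L$ asymptotically equally spaced positions that span its window. Call the resulting $e^{O(B)}$ schemes *coarse*. All error terms below are uniform over pairs of coarse schemes. Note that $\sqrt{NB}=o(N/B)$.

*Step 1: positions within bins are random.* Let $E_c\phi$ be the conditional expectation of a function $\phi$ under $f_0$, given the joint bin of $c$. Conditioning on the seed and on the $c$-bins of all units fixes $\mathcal S(c)$, and leaves the covariates independent. For uniformly bounded deterministic functions $\phi=\phi_{c,c'}$, Hoeffding's inequality and a union bound give
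$$\sum_{u\in\mathcal S(c)}\phi(X^u)=\sum_{u\in\mathcal S(c)}(E_c\phi)(X^u)+O_P(\sqrt{NB}).\tag{10}$$
Let $F_k$ be the measure with density $f_{1k}$. Each marginal bin has at most $L^2$ versions. Thus (1), (2) and the binomial variance give, for the bins of covariate $k$,
$$\sum_m|S_m-NF_k(m)|=o_P(N/B).\tag{11}$$

*Step 2: the strip between two cut points.* Suppose $c_{kj}<c'_{kj}$. Let $J$ be the interval between them, with length $\ell_{kj}$ and midpoint $y$. This strip is an initial segment of a $c$-bin $m$ and a final segment of a $c'$-bin $m'$. Their midpoints satisfy
$$y_{m'}\le y\le y_m,\qquad y_m-y_{m'}\ge(1-2\theta)/B.$$

A density on $m$ with logarithmic derivative $\gamma+O(1/B)$ assigns to $J$ the probability
$$\frac{\ell_{kj}}{|m|}\big[1+\gamma(y-y_m)+O(B^{-2})\big].$$
For a control in a given joint bin, one may take $\gamma\in\Gamma_k(j/B)$. For $F_k$, one may take $\gamma_1=(\log f_{1k})'(j/B)$. The conditional expected number of units of $\mathcal S(c)$ in the strip is therefore
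$$NF_k(J)\big[1+(\bar\gamma-\gamma_1)(y-y_m)+O(B^{-2})\big]+O(|S_m-NF_k(m)|)$$
for some $\bar\gamma\in\Gamma_k(j/B)$. The same formula holds for $c'$, with $m'$ and some $\bar\gamma'\in\Gamma_k(j/B)$. The leading term of their difference is
$$NF_k(J)\big[(\gamma_1-\bar\gamma)(y_m-y)+(\gamma_1-\bar\gamma')(y-y_{m'})\big].$$
If $\delta_k(j/B)>0$, the bracket has a deterministic sign and absolute value at least $(1-2\theta)\delta_k(j/B)/B$.

Define $\phi_k$ to equal that sign on the strip, with the sign reversed when $c_{kj}>c'_{kj}$. Set $\phi_k=0$ outside the strips, and on strips with $\delta_k(j/B)=0$. For $\phi=\sum_k\phi_k(x_k)$, summation and (11) give
$$\sum_{\mathcal S(c)}E_c\phi-\sum_{\mathcal S(c')}E_{c'}\phi\ge(1-2\theta)\frac NB\sum_{k,j}(f_{1k}\delta_k)(j/B)\,\ell_{kj}-o_P(N/B).\tag{12}$$

*Step 3: crossings of strips.* Clearly $\|\phi\|_\infty\le K$. This bound can be replaced by $1+C_K\theta$ without changing $E_c\phi$ or $E_{c'}\phi$.

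Let $Q(b,b')$ be the box of points whose joint bin has index vector $b$ under $c$ and $b'$ under $c'$. Its sides are strips in the coordinates where $b$ and $b'$ differ. Its other sides have lengths between $(1-2\theta)/B$ and $(1+2\theta)/B$.

For each nonempty box with $h\ge2$ differing coordinates, let $\xi$ be the integral of $\phi f_0$ over it. Choose a path $b=b_0,b_1,\dots,b_h=b'$ that changes those coordinates one at a time. Then make three changes:

- Set $\phi$ to zero on $Q(b,b')$.
- On each $Q(b_{i-1},b_i)$, for $1\le i\le h$, add a constant with $f_0$-integral $\xi$.
- On each $Q(b_i,b_i)$, for $0<i<h$, add a constant with $f_0$-integral $-\xi$.

These changes cancel on every joint bin of either scheme. Each receiving box has at most one strip side, which it shares with $Q(b,b')$. The box $Q(b,b')$ has at least one further strip side, of length at most $2\theta/B$. Also, $f_0$ varies by a factor of $1+O(1/B)$ across neighboring bins. Every added constant is thus at most $\theta$ times a constant depending on $K$, and the number of additions to any box is bounded in terms of $K$. The modified function satisfies $\|\phi\|_\infty\le1+C_K\theta$.

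*Step 4: comparison.* Use whichever version of $\phi$ has the smaller bound. Since
$$\sum_{\mathcal S(c)}\phi-\sum_{\mathcal S(c')}\phi\le\|\phi\|_\infty\,|\mathcal S(c)\triangle\mathcal S(c')|,$$
relations (10) and (12) yield
$$\|z(c)-z(c')\|_2^2=|\mathcal S(c)\triangle\mathcal S(c')|\ge\kappa\frac NB\sum_{k,j}(f_{1k}\delta_k)(j/B)\,\ell_{kj}-o_P(N/B).$$
The equality on the left is where integrality matters.

The main term on the right is the squared distance of
$$V(c)=\sum_{k,j}\sqrt{\kappa N(f_{1k}\delta_k)(j/B)/B}\;W_{kj}(c_{kj}),$$
where the $W_{kj}$ are independent standard Brownian motions. Its squared diameter is $O(N/B)$. Its expected range over the coarse schemes, divided by $\sqrt N$, tends to $\sqrt\kappa\,\Lambda$ as first $N\to\infty$ and then $L\to\infty$. Apply Lemma 9 with $w=\sqrt N$, conditionally on the covariates and the seed. ■

### A.2 Proof of Part (b)

Vary only the even-numbered cut points of the first covariate. Give each the two positions $j/B$ and $j/B+\lfloor\theta N/B\rfloor/N$. For any sufficiently small $a_0>0$, the Gilbert–Varshamov bound supplies $\lceil e^{a_0B}\rceil$ such schemes that differ pairwise in at least $B/10$ cut points.

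Fix a pair $c,c'$. Condition on the seed, all control covariates, and the $c$-bins of the treated units. This fixes $\mathcal S(c)$. By Chernoff's bound, one may assume that every marginal bin contains at least $aN/B$ treated units.

For each differing cut point $j$, the number of treated units in its strip is a sum of at least $aN/B$ independent Bernoulli variables, with parameters bounded away from zero and one. Different strips lie in different $c$-bins, so these counts are conditionally independent. Up to sign and a conditionally fixed shift, the $j$th count is the imbalance of $\mathcal S(c)$ in the $j$th $c'$-bin.

By the Berry–Esseen theorem, each such imbalance exceeds $a\sqrt{N/B}$ in absolute value with probability at least $1/2$. The total absolute imbalance of $\mathcal S(c)$ over the $c'$-bins of the first covariate is therefore at least $a\sqrt{NB}$, except with probability $e^{-aB}$. For small $a_0$, this holds for all pairs with high probability.

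By (1), (2) and $\beta\ge1/3$, the corresponding total for $\mathcal S(c')$ is uniformly $o_P(\sqrt{NB})$. Adding or removing one unit changes this total by at most one. Hence all pairs of groups differ in at least $a\sqrt{NB}$ units, and Corollary 10 completes the proof. ■

## Appendix B. Proof of Theorem 6(c)

For $K=1$, Lemma 2 gives $q=f_1/(\rho f_0)$. Hence every bin satisfies
$$NF_1(m)=\rho N\int_ms(\lambda_c)f_0+O(N/B^3).$$
Consider any integral, balancing, binned rule. Apply (10) and (11) with $\phi=\operatorname{sign}(\lambda_c-\lambda_{c'})$. Uniformly over coarse schemes, this gives
$$|\mathcal S(c)\triangle\mathcal S(c')|\ge\Delta(\lambda_c,\lambda_{c'})-o_P(N/B).$$
Let $V$ be the process in (8). By Lemma 9, $N$ times the range of the rule is at least the expected range of $V$ over the coarse schemes, minus $o_P(\sqrt N)$.

By (9), schemes whose cut points agree to within $\eta/B$ have squared $V$-distance at most $C\eta N/B$. The covering number at the corresponding radius is at most $(C/\eta)^B$. Thus (G3) shows that passing from the coarse schemes to all schemes increases the expected range by at most $C\sqrt{N(\log L)/L}$. Letting $L\to\infty$ and using (8) proves the claim. ■
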